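# Resolution limits for dimension estimation in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $X+\xi$ in $\mathbb R^m$ and estimate the entropy dimension $d$ of the support of $X$, which is known to lie in a nondegenerate interval $[D_0,D]$. The support lies in the unit ball and can be covered by $\Theta r^{-d}$ balls of radius $r$, and every such ball has probability at most $Cr^d$. We find the minimax risk, with a leading constant that is exact when $n\to\infty$ and then $\Theta,C\to\infty$. For known symmetric noise that is ordinary smooth of order $A$ and satisfies regularity and positivity conditions, the risk is $\log(\Theta C)/(2\kappa\log n)$, where $\kappa$ is an explicit function of $(A,D,m)$ with three regimes. For normal noise with known nonsingular covariance it is $\log(\Theta C)/(2\log\log n)$. If only two-sided bounds on the covariance are known, this value is unchanged for $D<1$ and doubles for $D\ge1$.

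*Key words and phrases.* Entropy dimension, deconvolution, correlation integral, minimax lower bound, unknown covariance.

## 1. Introduction

This paper asks how accurately the dimension of a fractal support can be recovered from noisy data. The problem was studied by Koltchinskii (2000), who showed that a finite set of candidate dimensions can be resolved with exponentially small error probability.

For an interval of candidates with right endpoint $D$, and noise whose characteristic function decays no faster than $|t|^{-A}$, his Theorem 3.3 estimates a covering number at a scale $n^{-\alpha}$, where
$$\alpha<\tfrac12[A(D+1)+(m+1)D]^{-1}.\tag{1.1}$$
The resulting accuracy is of order $\log(\Theta C)/(\alpha\log n)$. The accompanying lower bound concerns classes that impose no scaling conditions below $n^{-\alpha}$, and it disappears as $\alpha\to\infty$. This leaves open the finest usable scale and the risk over a fixed class. The upper bound also excludes normal noise, which that paper treats only for finitely many candidate dimensions.

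We address these three questions. Under additional regularity of the noise, we find the exponent $\kappa$ that should replace the right side of (1.1), and we prove that no estimator achieves a larger one. For Laplace noise on the line and $D=1$, it is $2/9$ in place of $1/12$. For normal noise the rate is $1/\log\log n$, and an unknown covariance costs a factor of two exactly when $D\ge1$. All constants are sharp in the limit $\Theta,C\to\infty$. For fixed large $\Theta$ and $C$ we determine the order of the risk, but not its exact constant.

Dimension estimation by correlation integrals goes back to Grassberger and Procaccia (1983). Eckmann and Ruelle (1992) argued that, without noise, this method cannot use scales below $n^{-2/d}$. Our exponent is a minimax counterpart of their limit for noisy data. Corrections for observation noise were studied by Smith (1992). For direct observations, Kim, Rinaldo and Wasserman (2019) give minimax bounds for the dimension of a manifold, and Cholaquidis, Cuevas and Pateiro-López (2024) prove consistency of several fractal dimension estimators. In the convolution model, Butucea (2007) treats quadratic functionals of smooth densities. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2023) estimate the support in Hausdorff distance, the latter at a rate close to $1/\log n$ for compact supports. Such results do not determine the risk for the dimension, which can be measured at scales where the support cannot be located.

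Section 2 defines the problem. Sections 3 and 4 state the results for ordinary smooth and normal noise, and Section 5 contains the proofs.

## 2. The model and the minimax risk: preliminaries

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $Q=P*\mu$ on $\mathbb R^m$, where $\mu$ is symmetric. The norm is Euclidean, $\langle x\rangle:=(1+|x|^2)^{1/2}$, and $\tilde\nu(t):=\int e^{i(t,x)}\nu(dx)$. Let $N(E;r)$ be the least number of balls of radius $r$ that cover $E$, and put
$$\dim(P):=\lim_{r\to0}\frac{\log N(\operatorname{supp}P;r)}{\log(1/r)}.$$

Fix $0\le D_0<D\le m$ and $\Theta,C\ge1$. For $0<\alpha\le\infty$, let $\mathscr P_{n,\alpha}$ consist of the probability measures $P$ on $B(0,1)$ for which $d=\dim(P)$ exists, belongs to $[D_0,D]$, and satisfies
$$N(\operatorname{supp}P;r)\le\Theta r^{-d},\qquad \sup_xP(B(x,r))\le Cr^d,\qquad n^{-\alpha}<r\le1.\tag{2.1}$$
The class $\mathscr P:=\mathscr P_{n,\infty}$ does not depend on $n$. These are Koltchinskii's classes, up to a factor in $\Theta$ that depends only on $m$ and does not affect our statements. The minimax risk over a class $\mathscr Q$ is
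$$R_n(\mathscr Q):=\inf_{\check d_n}\sup_{P\in\mathscr Q}\mathbb E|\check d_n-\dim(P)|.$$

In Section 3 we assume that, for some $A>0$ and all multi-indices $\beta$,
$$|\tilde\mu(t)|\ge c\langle t\rangle^{-A},\qquad|\partial^\beta\tilde\mu(t)|\le c_\beta\langle t\rangle^{-A-|\beta|},\tag{2.2}$$
with positive constants $c,c_\beta$. Then $\mu$ has a density $g$. For the lower bound we also assume
$$g(x)\ge c\,(1\vee|x|^{A-m})\quad\text{in a neighborhood of }0.\tag{2.3}$$
Both conditions hold for $\tilde\mu(t)=(1+|t|^2)^{-A/2}$, for every $A>0$ and every $m$. The case $A=2$ is the symmetric multivariate Laplace law.

Throughout, $c_m$ denotes constants depending only on $m$.

## 3. Estimation of the dimension under ordinary smooth noise

For $0<d\le m$, define
$$u(d):=(A+d)\vee(2A+2d-m),\qquad v(d):=(2A+d)\vee(4A+2d-m),$$
and $\kappa(d):=(1+d/v(d))/u(d)$. Explicitly,
$$\kappa(d)=\begin{cases}\dfrac{2}{2A+d},&2A+d\le m,\\[3mm]\dfrac{4A+3d-m}{(A+d)(4A+2d-m)},&A+d\le m\le2A+d,\\[3mm]\dfrac{4A+3d-m}{(2A+2d-m)(4A+2d-m)},&m\le A+d.\end{cases}$$

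**THEOREM 3.1.** *Suppose that $\mu$ is known and satisfies (2.2), and let $0<\alpha\le\infty$.*

(i) *For all $\Theta,C\ge1$,*
$$\limsup_{n\to\infty}\ (\log n)\,R_n(\mathscr P_{n,\alpha})\le\frac{\log(\Theta C)+c_m}{2(\alpha\wedge\kappa(D))}.$$

(ii) *If (2.3) also holds, then for every $\kappa'>\kappa(D)$ there is $c_0$ such that, for all $\Theta,C\ge c_0$,*
$$\liminf_{n\to\infty}\ (\log n)\,R_n(\mathscr P_{n,\alpha})\ge\frac{\log(\Theta C/c_0^2)}{2(\alpha\wedge\kappa')}.$$

In particular, the upper and lower limits of $2\kappa(D)(\log n)R_n(\mathscr P)/\log(\Theta C)$ both tend to $1$ as $\Theta,C\to\infty$. To this order, knowing that (2.1) holds below the scale $n^{-\kappa(D)}$ is of no use.

The estimator first locates the support and then computes a correlation sum near it. Fix a smooth $\varphi\ge0$, supported in $[-1,1]^m$, whose integer translates sum to $1$. Define the kernel $K_r$ by $\tilde K_r(t):=r^m\tilde\varphi(rt)/\tilde\mu(t)$. For $z\in r\mathbb Z^m$,
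$$p_r(z):=\int\varphi((x-z)/r)\,P(dx)=\mathbb EK_r(Y-z).$$
Take three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $\hat p_r^{(j)}(z)$ be the average of $K_r(Y-z)$ over the $j$th. Choose $0<a<\alpha\wedge\kappa(D)$ and set
$$\varepsilon:=n^{-a},\qquad h:=\varepsilon^{v(D)/(v(D)+D)}.$$

Let $\hat H$ consist of the points of $h\mathbb Z^m\cap B(0,2)$ at which $\hat p_h^{(1)}$ is at least $1/\log n$ times its maximum over that grid. Let $\hat Z$ consist of the points of $\varepsilon\mathbb Z^m$ within sup-norm distance $2h$ of $\hat H$. Put
$$\hat T:=\sum_{z\in\hat Z}\hat p^{(2)}_\varepsilon(z)\hat p^{(3)}_\varepsilon(z),\qquad\hat d_n:=\frac{\log(1/\hat T)+\frac12\log(C/\Theta)}{\log(1/\varepsilon)}.\tag{3.1}$$
We project $\hat d_n$ onto $[D_0,D]$, and take $\hat d_n=D$ if $\hat T\le0$.

The variance bounds in the proof explain the form of $\kappa$. They allow individual cell masses to be estimated down to about the scale $n^{-1/u}$, and an unlocalized correlation sum down to about $n^{-2/v}$. Localization discards the noise contributed by empty cells. When $m-2A<d<m$, the exponent $\kappa$ is strictly larger than both $1/u$ and $2/v$. Formally setting $A=0$ gives the Eckmann–Ruelle exponent $2/d$.

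## 4. Normal noise with known or unknown covariance

**THEOREM 4.1.** *Let $\mu=N(0,\Sigma)$ with $\Sigma$ known and positive definite. For all $\Theta,C\ge1$,*
$$\limsup_{n\to\infty}\ (\log\log n)\,R_n(\mathscr P)\le\frac{\log(\Theta C)+c_m}{2}.$$
*For every $\eta\in(0,1)$ there is $c_0$ such that, for all $\Theta,C\ge c_0$,*
$$\liminf_{n\to\infty}\ (\log\log n)\,R_n(\mathscr P)\ge\frac{\log(\Theta C/c_0^2)}{2(1+2\eta)}.$$

The limiting constant does not depend on $D$. One might expect a gain for small $D$, since the data determine moments up to an order close to $\log n$, while a thin set occupies few cells of size $1/\log n$. The lower bound removes this gain by surrounding the support with still thinner sets of negligible mass.

Now let $\Sigma$ be unknown, with $M_0I\le\Sigma\le M_1I$ for given $0<M_0<M_1$. Write $R_n^*(\mathscr P)$ for the minimax risk with the supremum taken over both $P$ and $\Sigma$.

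**THEOREM 4.2.** (i) *If $D<1$, both bounds of Theorem 4.1 hold for $R_n^*(\mathscr P)$.*

(ii) *If $D\ge1$, there is $c_0$ such that, for all $\Theta,C\ge c_0$, the upper and lower limits of $(\log\log n)R_n^*(\mathscr P)$ lie between $\log(\Theta C/c_0^2)$ and $\log(\Theta C)+c_m$.*

## 5. Proofs

Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $P$, and $n$ is always large. These constants may depend on $\Theta$ and $C$ in proofs of upper bounds, but not in proofs of lower bounds.

Assume (2.2). A smooth dyadic partition of the frequency space and integration by parts give $g=\sum_\rho g_\rho$, where $\rho=1,\frac12,\frac14,\dots$ and, for all $\beta$ and $M$,
$$|\partial^\beta g_\rho(x)|\lesssim\rho^{A-m-|\beta|}\langle x/\rho\rangle^{-M}.\tag{5.1}$$
Since $|\partial^\beta(1/\tilde\mu)|\lesssim\langle t\rangle^{A-|\beta|}$, the corresponding pieces of $K_r$ are bounded by a multiple of $r^m\rho^{-m-A}\langle r/\rho\rangle^{-M}\langle x/\rho\rangle^{-M}$. Summing over $\rho$, we obtain
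$$g\lesssim1+\sum_\rho\rho^{A-m}1_{B(0,\rho)},\qquad|K_r(x)|\lesssim r^{-A}\langle x/r\rangle^{-m-A}.\tag{5.2}$$

**PROOF OF THEOREM 3.1(i).** Let $d=\dim(P)$, $u=u(D)$ and $v=v(D)$. Note that $nh^u=n^{1-a/\kappa(D)}$ is a positive power of $n$. For $r\in\{h,\varepsilon\}$, condition (2.1) gives
$$\sum_zp_r(z)=1,\qquad p_r\le c_mCr^d,\qquad\operatorname{card}\{p_r>0\}\le c_m\Theta r^{-d}.\tag{5.3}$$

Put $\psi_z(y):=\langle(y-z)/r\rangle^{-m-A}$ and $q_r(z):=\int\psi_z\,dQ$. Then $\sum_z\psi_z\lesssim1$. By (5.2), $q_r\lesssim r^m+\sum_\rho a_\rho$, where
$$a_\rho(z):=\rho^{A-m}\int\psi_z(y)P(B(y,\rho))\,dy.$$
For $r\le\rho\le1$,
$$\sum_za_\rho(z)\lesssim\rho^A,\qquad\max_za_\rho(z)\lesssim r^m\rho^{A+d-m}.\tag{5.4}$$
For $\rho<r$, the two bounds are $\rho^A$ and $\rho^Ar^d$. Hence the sum of all terms with $\rho<r$ satisfies (5.4) with $\rho=r$, and only $O(\log n)$ terms need to be considered.

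At $r=h$ we get $q_h\lesssim(h^m+h^{A+d})\log n$. Therefore
$$\mathbb EK_h^2(Y-z)\lesssim h^{2d-u}\log n,\qquad |K_h|\lesssim h^{d-u}.$$
By Bernstein's inequality, $|\hat p^{(1)}_h-p_h|\le h^d/\log^2n$ on the whole grid, except with probability $O(n^{-1})$. Condition on a first subsample with this property.

By (5.3), $\max\hat p_h^{(1)}\asymp h^d$. Thus $p_h>0$ on $\hat H$, and $p_h\lesssim h^d/\log n$ off $\hat H$. It follows that $\operatorname{card}\hat Z\lesssim h^{m-d}\varepsilon^{-m}$ and $\sum_{\hat Z}p_\varepsilon\ge\sum_{\hat H}p_h\ge1/2$. By (5.3) and the Cauchy–Schwarz inequality, $T:=\mathbb E\hat T=\sum_{\hat Z}p_\varepsilon^2$ satisfies
$$\varepsilon^d/(4c_m\Theta)\le T\le c_mC\varepsilon^d.\tag{5.5}$$

Let $V$ be the Hilbert–Schmidt norm of the second moment matrix of $(K_\varepsilon(Y-z))_{z\in\hat Z}$. Independence of the subsamples gives $\operatorname{Var}\hat T\lesssim TV/n+V^2/n^2$. With $Y'$ an independent copy of $Y$,
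$$V^2=\mathbb E\Big(\sum_{\hat Z}K_\varepsilon(Y-z)K_\varepsilon(Y'-z)\Big)^2\lesssim\varepsilon^{-4A}\sum_{\hat Z}q_\varepsilon(z)^2,$$
because $\sum_z\psi_z(Y)\psi_z(Y')\lesssim1$.

To bound $\sum_{\hat Z}a_\rho^2$, use the cardinality of $\hat Z$ times the squared maximum when $\rho\ge h$, and the product of the two bounds in (5.4) when $\rho\le h$. The resulting powers of $\rho$ are largest at $1$, $h$ or $\varepsilon$. Hence
$$\frac{V^2}{\varepsilon^{2d}}\lesssim\varepsilon^{-4A-2d}\big(\varepsilon^mh^{m-d}+\varepsilon^mh^{2A+d-m}+\varepsilon^{2A+d}\big)\log^2n.$$
After multiplication by $\varepsilon^{-4A-2d}$, each of the three terms increases with $d$. At $d=D$, each is at most $(h/\varepsilon)^vh^{D-2u}=h^{-2u}$. So $V/(nT)\lesssim(\log n)/(nh^u)$.

By Chebyshev's inequality, $T/2\le\hat T\le2T$ outside an event of polynomially small probability. Then (3.1) and (5.5) give
$$|\hat d_n-d|\le\frac{\log(\Theta C)+c_m}{2a\log n}.$$
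Letting $a\uparrow\alpha\wedge\kappa(D)$ completes the proof. □

We turn to the constructions shared by the lower bounds. Say that a probability measure $\nu$ has *gauge* $G$, with constant $c_0\ge1$, if
$$N(\operatorname{supp}\nu;r)\le c_0/G(r),\qquad\sup_x\nu(B(x,r))\le c_0G(r),\qquad0<r\le1.$$
Given $\varepsilon$ and $d_-\le d\le d_+$, define
$$G_\pm(r):=r^d\quad(r\ge\varepsilon),\qquad G_\pm(r):=\varepsilon^d(r/\varepsilon)^{d_\pm}\quad(r<\varepsilon).$$

**LEMMA 5.1.** *Fix $d\in(D_0,D)$, a sequence $\varepsilon\to0$ and a constant $c_0$. Suppose that, for any sequences $d_-\le d\le d_+$ tending to $d$, there are random probability measures $P_\pm$ on $B(0,1)$ such that:*

(a) *for large $n$, every realization of $P_\pm$ has gauge $G_\pm$ with constant $c_0$;*

(b) *the two marginal laws of the sample are at total variation distance $o(1)$.*

*Then, for $\Theta,C\ge c_0$ and $t_n:=-\log(\varepsilon\vee n^{-\alpha})$,*
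$$R_n(\mathscr P_{n,\alpha})\ge(1-o(1))\frac{\log(\Theta C/c_0^2)}{2t_n}.$$

**PROOF.** Take $d_+=d+t_n^{-1}\log(C/c_0)$ and $d_-=d-t_n^{-1}\log(\Theta/c_0)$. The mass bound in (a) also bounds the covering numbers from below, so $\dim(P_\pm)=d_\pm$. For $n^{-\alpha}<r\le1$,
$$1\le G_+(r)/r^{d_+}\le C/c_0,\qquad c_0/\Theta\le G_-(r)/r^{d_-}\le1.$$
Thus $P_\pm\in\mathscr P_{n,\alpha}$. By (b), the two Bayes risks of any estimator sum to at least $(1-o(1))(d_+-d_-)$. □

Write $\nu[z,r]$ for the image of $\nu$ under $x\mapsto z+rx$, where $r$ is a number or a matrix.

*Cantor measures.* For $0<s\le m$ and $\theta=2^{-m/s}$, let $\Gamma_s$ be the law of
$$(8\sqrt m)^{-1}\sum_{j\ge0}(1-\theta)\theta^je_j,$$
where the $e_j$ are independent and uniform on $\{0,1\}^m$. Let $\Gamma_{s,h}$ be the law of the partial sum over $\theta^j>h$. It is uniform on $\asymp h^{-s}$ points of $\operatorname{supp}\Gamma_s$. For $r\le1$ and centers in the respective supports,
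$$\Gamma_s(B(x,r))\asymp r^s,\qquad\Gamma_{s,h}(B(x,r))\asymp(r\vee h)^s,$$
locally uniformly in $s$.

These estimates give a *nesting rule*. Replace each atom $z$ of $\Gamma_{d,h}$ by $\lambda_z[z,h]$, where the $\lambda_z$ live on the unit ball and have gauge $G$. The resulting measure has gauge $r^d$ for $r\ge h$ and $h^dG(r/h)$ for $r<h$.

*Matching moments.* Given an integer $J$, choose nodes $y_l\in B(0,1/4)$ that are unisolvent for polynomials of degree $<J$. Let $\lambda_0$ be uniform on the nodes. By continuity of matrix inversion, there is $\rho_0\in(0,1/8)$ with the following property. For any probability measures on the balls $B(y_l,2\rho_0)$, one on each, a unique linear combination has the same moments of degree $<J$ as $\lambda_0$. Its weights are positive and sum to $1$, and the inverse of the moment matrix is uniformly bounded.

Apply this to the measures $\Gamma_s[y_l,\rho_0]$. We obtain a probability measure $\Lambda_s$ on $B(0,1/2)$, with gauge $r^s$, whose moments of degree $<J$ do not depend on $s$.

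**LEMMA 5.2.** *Assume (2.2) and (2.3). For small $\ell$, one can write $g=g_{\rm in}+g_{\rm out}$, where $g_{\rm in}$ is supported in $B(0,\ell)$, $g_{\rm in}\ge-1$, $g_{\rm out}\ge0$, and*
$$\|g_{\rm in}\|_1\lesssim\ell^A\log\tfrac1\ell,\qquad|\tilde g_{\rm in}(t)|\lesssim\ell^A\langle\ell t\rangle^{-A}\log\tfrac1\ell,\qquad\|\partial^\beta g_{\rm out}\|_1\lesssim\ell^{-|\beta|}.$$
*If $A\le m$, then also $g_{\rm in}\ge0$.*

**PROOF.** Let $\chi$ be a smooth cutoff at scale $\ell$ with $1_{B(0,\ell/2)}\le\chi\le1_{B(0,\ell)}$. Take $g_{\rm in}=\chi g$ if $A\le m$, and $g_{\rm in}=\chi\sum_{\rho\le\ell}g_\rho$ otherwise. In the second case $|g_{\rm in}|\lesssim\ell^{A-m}$, so the sign conditions follow from (2.3).

By (5.1), every term $\chi g_\rho$ that occurs in $g_{\rm in}$ satisfies $\|\partial^\beta(\chi g_\rho)\|_1\lesssim(\rho\wedge\ell)^{A-|\beta|}$. Its Fourier transform is therefore $O((\rho\wedge\ell)^A\langle(\rho\wedge\ell)t\rangle^{-M})$. The term with index $\rho$ in $\partial^\beta g_{\rm out}$ has $L_1$ norm $O(\rho^A\ell^{-|\beta|})$. Summation gives the three bounds. □

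**PROOF OF THEOREM 3.1(ii).** Fix $d\in(D_0,D)$ with $\kappa(d)<\kappa'$, and now write $u=u(d)$, $v=v(d)$. Fix a small $\eta>0$ and an integer $J\ge v\vee(2/\eta)$. Define
$$\begin{aligned}\ell&=n^{-2/(2A+d)},&h&=\ell n^{-\eta},&\delta&=n^{-\eta}&&\text{if }2A+d\le m,\\ \ell&=n^{-(1+m\eta)/u},&h&=\ell n^{-\eta},&\delta&=h^{(1+\eta)d/v}&&\text{if }2A+d>m.\end{aligned}$$
Put $\varepsilon=h\delta$. As $\eta\to0$, $\log(1/\varepsilon)/\log n$ tends to $\kappa(d)$. We may therefore assume $\varepsilon\ge n^{-\kappa'}$, and it suffices to verify the hypotheses of Lemma 5.1.

*The priors.* Let $\nu_\pm:=\Gamma_{d,\delta}*\Lambda_{d_\pm}[0,\delta]$. These two measures have equal moments of degree $<J$. Take the following independent random elements:

- a matrix $U$, equal to a Haar orthogonal matrix times an independent uniform number in $[\rho_0/2,\rho_0]$;
- points $\tau_l$ with fixed smooth densities supported in $B(y_l,\rho_0/2)$.

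Define
$$\lambda_\pm:=\sum_lw_l\,\nu_\pm[\tau_l,U],$$
with the weights that reproduce the moments of $\lambda_0$. The weights are the same for both signs. By Cramer's rule, they are smooth functions of $\tau\in\prod_lB(y_l,\rho_0)$, with derivatives bounded uniformly in $U$ and $n$.

Let $z_1,\dots,z_N$, $N\asymp h^{-d}$, be the atoms of $\Gamma_{d,h}$. With independent copies $\lambda_\pm^{(i)}$, set
$$P_\pm:=N^{-1}\sum_i\lambda^{(i)}_\pm[z_i,h].$$
Two applications of the nesting rule give condition (a).

*Separating the cells.* It suffices to prove (b) for a Poisson process with intensity $2n\,P_\pm*g$, since this has at least $n$ points with probability tending to $1$. Put $\bar P:=N^{-1}\sum_i\lambda_0[z_i,h]$ and $\bar q:=\bar P*g_{\rm out}$. Taylor's formula and Lemma 5.2 give
$$\|P_\pm*g_{\rm out}-\bar q\|_1\lesssim(h/\ell)^J\le n^{-2}.$$
The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. So we may use the intensity
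$$2n\Big(\bar q+\sum_if_\pm^{(i)}\Big),\qquad f_\pm^{(i)}:=N^{-1}\lambda^{(i)}_\pm[z_i,h]*g_{\rm in},\tag{5.6}$$
which we shall see is nonnegative. Here $\bar q$ is deterministic and the $f^{(i)}_\pm$ are independent. We omit $i$ when discussing a single cell.

*Case 1: $2A+d\le m$.* Here $f_\pm\ge0$. The process (5.6) is the superposition of a common background and $N$ independent processes with intensities $2nf_\pm$. Each of these has a Poisson number of points, with the same deterministic mean $p\lesssim nh^d\ell^A\log n$. Considering zero, one and at least two points, we bound the total variation distance for one cell by
$$p^2+2n\|\mathbb Ef_+-\mathbb Ef_-\|_1.$$

Given $U$, the mean of $\lambda_\pm$ is the convolution of $\nu_\pm[0,U]$ with a compactly supported smooth density. That density is the same for both signs and has bounded derivatives. Since $\Lambda_{d_+}$ and $\Lambda_{d_-}$ have matching moments, $\|\mathbb Ef_+-\mathbb Ef_-\|_1\lesssim\delta^J/N$. The sum over all cells is therefore
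$$O(Np^2+n\delta^J)=O(n^{-\eta d}\log^2n+n^{-1})=o(1).$$

*Case 2: $2A+d>m$.* We share the background among the cells. Let $B_i:=B(z_i,2\ell)$, which contains the support of $f_\pm^{(i)}$. We have $\bar P(B(z_i,r))\asymp r^d$ for $h\le r\le1$. Hence the shell $3\ell<|y-z_i|\le c\ell$ has $\bar P$-mass $\gtrsim\ell^d$ for a large constant $c$, and the shell $3\ell<|y-z_i|\le c'$ has mass $\gtrsim1$ for any fixed $c'>0$. By (2.3),
$$\bar q\gtrsim1\vee\ell^{A+d-m}\quad\text{on }B_i.$$

No point belongs to more than $O((\ell/h)^d)$ of the balls $B_i$. Thus $b\sum_i1_{B_i}\le\bar q$ for some number
$$b\asymp(h/\ell)^d(1\vee\ell^{A+d-m}).$$
Also $f_\pm\ge-1/N\ge-b/2$. So (5.6) is the superposition of a common process and $N$ independent cell processes with intensities $2n(b1_{B_i}+f_\pm^{(i)})$.

In this case $v=4A+2d-m$. Choose $\gamma$ and $0<d'<d$ so that
$$v/(1+\eta)<2\gamma<4A+2d'-m,\qquad2A+d'>m.$$
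Let $L_\pm$ be the likelihood ratio of one cell process, averaged over the prior, with respect to the Poisson process of intensity $2nb1_{B_i}$. Write $\mathbb E_0$ for expectation under the latter process.

**CLAIM.** *We have $\mathbb E_0(L_+-L_-)^2\lesssim\delta^{2\gamma}$, and $\mathbb E_0L_+^{-p}\lesssim1$ for every fixed $p\ge1$.*

Granting the claim, split the expectation according to whether $L_+\ge1/T$. This gives, for $T\ge1$,
$$\mathbb E_0(\sqrt{L_+}-\sqrt{L_-})^2\lesssim T\delta^{2\gamma}+T^{-p}.$$
Indeed, the integrand is at most $T(L_+-L_-)^2$ unless $L_++L_-<1/T$, in which case it is at most $1$. Now $N\delta^{2\gamma}\lesssim n^{-c}$ for some $c>0$. With $T=n^{c/2}$ and $p$ large, the squared Hellinger distances of the cells sum to $o(1)$, which proves (b).

It remains to prove the claim. We use the standard inequality
$$\int_{|t|\le R}|\tilde\nu(t)|^2dt\lesssim R^m\sup_x\nu(B(x,1/R)),\tag{5.7}$$
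valid for probability measures $\nu$. It follows from Parseval's identity, applied with a bump whose Fourier transform is nonnegative and bounded below on the unit ball.

The vector $U^Tt$ has a density of size $O(|t|^{-m})$ supported in $B(0,|t|)$. Put $\Delta:=\nu_+-\nu_-$ and $\nu_\theta:=\nu_-+\theta\Delta$ for $0\le\theta\le1$. Then
$$\mathbb E|\tilde\nu_\theta(U^Tt)|^2\lesssim\langle t\rangle^{-d'},\qquad\mathbb E|\tilde\Delta(U^Tt)|^2\lesssim\delta^{2\gamma}\langle t\rangle^{2\gamma-d'}.\tag{5.8}$$
The first bound follows from (5.7), and it implies the second when $|t|\ge1/\delta$. For smaller $t$, use $|\tilde\Delta(t)|\lesssim|\tilde\Gamma_{d,\delta}(t)|(\delta|t|)^J$ and apply (5.7) to $\Gamma_{d,\delta}$.

Let $f_\theta:=f_-+\theta(f_+-f_-)$, and let primes refer to an independent copy of $(\tau,U)$. By Parseval's identity,
$$\Phi(\theta,\theta'):=\frac{2n}{b}\int f_\theta f'_{\theta'}=\sum_{l,j}w_lw'_jF(\tau_l-\tau'_j),$$
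where
$$F(x):=\int e^{i(t,x)}\tilde\nu_\theta(U^Tt)\overline{\tilde\nu_{\theta'}(U'^Tt)}\,W(t)\,dt,\qquad W(t):=\frac{2n|\tilde g_{\rm in}(t/h)|^2}{(2\pi)^mbN^2h^m}.$$
Lemma 5.2 and the choice of scales give
$$W(t)\lesssim n\ell^u(\ell/h)^{m-d}(\log^2n)\langle t\rangle^{-2A}\lesssim\langle t\rangle^{-2A}.$$
Since $2A+d'>m$, inequality (5.7) shows that $\|F\|_\infty\lesssim1$ and $|\Phi|\lesssim1$ for every realization.

Given $(\tau,U)$, the $(-p)$th moment of the likelihood ratio is
$$\exp\Big\{2nb\int\big[(1+f_+/b)^{-p}-1+pf_+/b\big]\Big\}.$$
Since $f_+/b\ge-1/2$, the exponent is $O(nb^{-1}\int f_+^2)=O(1)$. Jensen's inequality gives the second assertion of the claim.

For the first assertion, the product of two conditional likelihood ratios has $\mathbb E_0$-expectation $e^\Phi$. Hence
$$\mathbb E_0(L_+-L_-)^2=\int_0^1\!\!\int_0^1\mathbb E\big[e^\Phi(\partial_\theta\Phi\,\partial_{\theta'}\Phi+\partial_\theta\partial_{\theta'}\Phi)\big]d\theta\,d\theta'.\tag{5.9}$$
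The integral $\int\langle t\rangle^{2\gamma-2d'-4A}dt$ is finite. So (5.8) and the independence of $U$ and $U'$ yield the Sobolev bounds
$$\mathbb E\|F\|^2_{H^\gamma}\lesssim1,\qquad\mathbb E\|\partial_\theta F\|_2^2+\mathbb E\|\partial_{\theta'}F\|_2^2\lesssim\delta^{2\gamma},\qquad\mathbb E\|\partial_\theta\partial_{\theta'}F\|^2_{H^{-\gamma}}\lesssim\delta^{4\gamma}.\tag{5.10}$$
The $\tau_l$ have bounded densities, so the first term in (5.9) is $O(\delta^{2\gamma})$.

In the second term, fix $(l,j)$ and integrate first over $x=\tau_l$. The result is
$$\int\Psi(x)\,\partial_\theta\partial_{\theta'}F(x-\tau_j')\,dx,$$
where $\Psi$ is $e^\Phi w_lw_j'$ times the density of $\tau_l$. Let $\zeta$ be a smooth cutoff supported in $B(y_l,\rho_0)$ and equal to $1$ on $B(y_l,\rho_0/2)$. As a function of $x$, $\zeta\Phi$ is bounded and has $H^\gamma$ norm $O(1+\|F\|_{H^\gamma})$.

We now use the composition inequality [Bahouri, Chemin and Danchin (2011), Theorem 2.87]. For $\gamma>0$ and real $w\in H^\gamma\cap L_\infty$, it states that $\|e^w-1\|_{H^\gamma}\le c\|w\|_{H^\gamma}$, with $c$ depending only on $m$, $\gamma$ and a bound for $\|w\|_\infty$. It follows that $\|\Psi\|_{H^\gamma}\lesssim1+\|F\|_{H^\gamma}$. By duality, the Cauchy–Schwarz inequality and (5.10), the second term in (5.9) is also $O(\delta^{2\gamma})$. This proves the claim and the theorem. □

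The remaining proofs use the comparison of normal mixtures through their moments; see, for example, Wu and Yang (2020). For the estimation of a normal variance in the presence of a bounded signal, see Kotekal (2024).

**PROOF OF THE UPPER BOUNDS IN THEOREMS 4.1 AND 4.2.** Let $k:=2\lfloor\log n/(\log\log n)^2\rfloor$, so that $k^{O(k)}=n^{o(1)}$. Call a pair $(P,\Sigma)$ in the model *feasible* if every moment of $P*N(0,\Sigma)$ of degree $\le k$ differs from the empirical moment by less than $n^{-1/3}$. By Chebyshev's inequality, the true pair is feasible except with probability at most $n^{-1/3+o(1)}$.

Estimate $d$ by the midpoint between the infimum and the supremum of the feasible dimensions, and by $D$ if there are none. These two endpoints are semicontinuous in the empirical moments, so the estimator is measurable. We must bound $|d_1-d_2|$ for two feasible pairs $(P_j,\Sigma_j)$ with dimensions $d_j$.

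Write $\Sigma_1-\Sigma_2=S_1-S_2$, where $S_1$ and $S_2$ are the positive and negative parts. By symmetry, assume $\sigma^2:=\|S_1\|\ge\|S_2\|$. Choose a unit vector $e$ with $S_1e=\sigma^2e$ and $S_2e=0$. Let $Z_j\sim P_j*N(0,S_j)$.

The characteristic functions of $Z_1$ and $Z_2$ are obtained from those of $P_j*N(0,\Sigma_j)$ by multiplying by the same factor $\exp\{((\Sigma_1-S_1)t,t)/2\}$. Leibniz's rule gives
$$|\mathbb E(t,Z_1)^i-\mathbb E(t,Z_2)^i|\le n^{-1/4}|t|^i,\qquad i\le k.$$
Since $|(e,Z_2)|\le1$ and $k$ is even, $(k-1)!!\,\sigma^k\le\mathbb E(e,Z_1)^k\le2$. Therefore
$$\sigma\lesssim k^{-1/2},\qquad\mathbb E|(t,Z_j)|^k\le(3|t|)^k.\tag{5.11}$$
Put $\varepsilon:=25/k$. By Taylor's formula, the characteristic functions of $Z_1$ and $Z_2$ differ by $O(\exp(-k))$ on $|t|\le1/\varepsilon$.

Fix a Schwartz function $\psi\ge1_{B(0,3)}$ with $\tilde\psi$ supported in the unit ball. For a symmetric matrix $B\ge\varepsilon I$, let
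$$T_j(B):=\mathbb E\psi(B^{-1}(Z_j-Z_j')),$$
where $Z_j'$ is an independent copy of $Z_j$. Fourier inversion gives $|T_1(B)-T_2(B)|=o(\varepsilon^m)$.

Let $r:=\sigma\vee\varepsilon$. Two independent points from $P_j$ are within $2r$ of each other with probability at least $r^{d_j}/\Theta$. Together with the mass bound in (2.1), this gives
$$r^{d_j}/(c_m\Theta)\le T_j(rI)\le c_mCr^{d_j}.$$
Consequently,
$$|d_1-d_2|\log(1/r)\le\log(\Theta C)+c_m.\tag{5.12}$$
If $\Sigma$ is known, then $r=\varepsilon$. In general, $r\lesssim k^{-1/2}$ by (5.11). Since $\log k\sim\log\log n$, this proves the upper bounds in Theorem 4.1 and Theorem 4.2(ii).

Finally, let $D<1$ and suppose that $\sigma>\varepsilon$. Let $B$ act as $\varepsilon$ on $e$ and as $\sigma$ on $e^\perp$. The normal component of $Z_2$ lies in $e^\perp$, so $T_2(B)\gtrsim\varepsilon^{d_2}$.

The normal component of $Z_1-Z_1'$ along $e$ is an $N(0,2\sigma^2)$ variable $\xi$, independent of all other components. For fixed $x$,
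$$\mathbb E\psi(B^{-1}(x+\xi e))\lesssim(\varepsilon/\sigma)\langle x/\sigma\rangle^{-m-1}.$$
Integrating with respect to $P_1$ gives $T_1(B)\lesssim(\varepsilon/\sigma)\sigma^{d_1}$. Comparing the two bounds and using (5.12), we get
$$(\sigma/\varepsilon)^{1-d_2}\lesssim\sigma^{d_1-d_2}\lesssim1.$$
As $d_2\le D<1$, it follows that $r\lesssim\varepsilon$ in all cases. Now (5.12) gives the upper bound in Theorem 4.2(i). □

For the lower bound in Theorem 4.1 we first work on the line. Fix $s,\eta\in(0,1)$, and put $\varepsilon:=k^{-1-2\eta}$. Let $F:=\operatorname{supp}\Gamma_s$ and $F':=\operatorname{supp}\Gamma_{s/2}$. For a power of two $M\ge4$ and dyadic $r\in[\varepsilon,1]$, define
$$E_r:=\bigcup\big\{y+(r/M)F':\ y\in(r/M)\mathbb Z,\ \operatorname{dist}(y,F)\le2r\big\},\qquad E:=\bigcup_rE_r\subset[-3,3].$$
The sets $E_r$ with $r\le t$ lie within $3t$ of $F$. For $r>t$, the set $E_r$ has $O(Mr^{-s})$ pieces, each covered by $O((r/t)^{s/2})$ intervals of radius $t$. Thus, for fixed $M$,
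$$N(E;t)\lesssim(t\vee\varepsilon)^{-s/2}t^{-s/2},\qquad0<t\le1.\tag{5.13}$$

The next lemma says that, near $F$, the thin set $E$ controls polynomials almost as well as an interval does. Its proof uses standard capacity density arguments for Green functions; compare Andrievskii (2004) and Carleson and Totik (2004).

**LEMMA 5.3.** *There are $M$ and $K\ge2$, depending only on $s$ and $\eta$, such that the following holds for large $k$. If a polynomial $p$ of degree $\le k$ satisfies $|p|\le1$ on $E$, then $|p(z)|\le3$ for all complex $z$ with $\operatorname{dist}(z,F)\le k^{-1-\eta}$ or $\operatorname{dist}(z,E)\le k^{-K}$.*

**PROOF.** Let $\omega(x,t):=\max_{|z-x|\le t}\log^+|p(z)|$. Consider real $x$ and $t>0$ such that, for some dyadic $r\in[\varepsilon,1]$, one of the following holds:

1. $x\in E_r$ and $t\le r/M$;
2. $\operatorname{dist}(x,F)\le r$ and $2r/M\le t\le r$.

In either case $E\cap[x-t,x+t]$ carries a probability measure $\lambda$ with $\lambda(B(z,\rho))\le c(s)(\rho/t)^{s/2}$ for all $z$ and $\rho$. In case 1, restrict and normalize the Cantor measure of the piece containing $x$. In case 2, average the Cantor measures of the $\asymp tM/r$ pieces of $E_r$ inside the interval. The constant does not depend on $M$.

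The Green potential $H$ of $\lambda$ in the disc $|z-x|<2t$ is continuous and bounded by a constant $c'(s)$. It is at least $\log(5/4)$ on $|z-x|\le t$. The maximum principle off $\operatorname{supp}\lambda$ gives $\log^+|p|\le(1-H/c'(s))\,\omega(x,2t)$. So in both cases
$$\omega(x,t)\le2^{-\beta}\omega(x,2t),\qquad\beta=\beta(s)>0.\tag{5.14}$$

A polynomial of degree $\le k$ also satisfies $\omega(x,2t)\le\omega(x,t)+k\log2$. Combining this with (5.14) at $(x,t)=(0,1)$ gives $\omega(0,4)\lesssim k$. Iterating case 1, we obtain $\omega(x,t)\lesssim k(tM/\varepsilon)^\beta$ for $x\in E$ and $t\le\varepsilon/M$. This is $o(1)$ at $t=k^{-K}$ if $K$ is large.

Now let $x\in F$ and let $r\in[\varepsilon,1]$ be dyadic. Iterating case 2 shows that
$$\log^+|p|\le(4/M)^\beta\omega(x,r)\quad\text{on }[x-r/2,x+r/2].$$
In either half-disc with this diameter, the arc has harmonic measure at most $c\rho$ when seen from a point within $\rho r$ of $x$. Here $\rho\le1/4$ and $c$ is absolute. Hence
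$$\omega(x,\rho r)\le\big((4/M)^\beta+c\rho\big)\omega(x,r).$$
Fix $\gamma\in(1/(1+\eta),1)$. Choose a small dyadic $\rho$, and then a large $M$, so that the factor on the right is at most $\rho^\gamma$. Iteration gives $\omega(x,t)\lesssim kt^\gamma$ for $\varepsilon\le t\le1$. This is $o(1)$ at $t=k^{-1-\eta}$. □

**PROOF OF THE LOWER BOUNDS IN THEOREMS 4.1 AND 4.2(i).** It suffices to treat a known $\Sigma$, and we apply Lemma 5.1. Fix $d\in(D_0,D)$, and put $s=d/m$, $s_\pm=d_\pm/m$ and $k=\lceil\log n\rceil$. Take $\varepsilon$, $E$ and $K$ as above.

Let $\varepsilon':=k^{-K-\eta}$ and $b:=\varepsilon'^2$. Let $E'$ be a maximal $\varepsilon'$-separated subset of $E$, so that $b\operatorname{card}E'\lesssim\varepsilon'$. Choose $J$ with $\eta J>2K+2$, and let $\Lambda_\pm:=\Lambda_{s_\pm}$ be the moment-matched measures on the line. Define
$$\pi_\pm:=(1-b\operatorname{card}E')\,\Gamma_{s,\varepsilon}*\Lambda_\pm[0,\varepsilon]+b\sum_{y\in E'}\Lambda_\pm[y,\varepsilon'].$$

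Let $p$ be a real polynomial of degree $\le k$ with $\max_E|p|=1$. By Lemma 5.3 and Cauchy's estimates, for each fixed $j$ we have $|p^{(j)}|\lesssim k^{(1+\eta)j}$ within $\varepsilon$ of $F$, and $|p^{(j)}|\lesssim k^{Kj}$ within $2\varepsilon'$ of $E$. Taking $j=J$ and $j=1$ gives, respectively,
$$\Big|\int p\,d(\pi_--\pi_+)\Big|\lesssim k^{-\eta J},\qquad\max_{y\in E'}\Big|\int p\,d\Lambda_+[y,\varepsilon']\Big|\ge\frac12.$$
By the Hahn–Banach theorem, there are real numbers $a_y$ with $\sum|a_y|\lesssim k^{-\eta J}=o(b)$ such that
$$\pi_+^*:=\pi_++\sum_{y\in E'}a_y\Lambda_+[y,\varepsilon']$$
has the same moments of degree $\le k$ as $\pi^*_-:=\pi_-$. In particular, $\pi_+^*$ is a probability measure.

We check that $\pi_\pm^*$ has gauge $H_\pm:=G_\pm^{1/m}$. The Cantor part has this gauge by the nesting rule. The remaining part gives an interval of radius $t$ mass
$$O\big(\varepsilon'\,[1\wedge(t/\varepsilon')^{s_\pm}]\big)=O(H_\pm(t)),$$
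because $H_\pm(\varepsilon')\ge\varepsilon'$. For $t\ge\varepsilon'$, its covering number is $O(1/H_\pm(t))$ by (5.13), since $s_\pm\ge s/2$. For $t<\varepsilon'$, it is $O(\operatorname{card}E'\,(\varepsilon'/t)^{s_\pm})$, which is again $O(1/H_\pm(t))$.

Let $P_\pm$ be the $m$-fold product of $\pi_\pm^*$, scaled by $1/(4\sqrt m)$. These measures lie in the unit ball, have gauges $G_\pm$, and share all moments of degree $\le k$. Let $q_\pm$ be the densities of $P_\pm*\mu$, let $g$ be the density of $\mu$, and put $\Delta:=P_+-P_-$. Then
$$\|q_+-q_-\|_1^2\le\int\frac{(q_+-q_-)^2}{g}=\iint e^{(\Sigma^{-1}x,y)}\Delta(dx)\Delta(dy)\le4\sum_{j>k}\frac{\|\Sigma^{-1}\|^j}{j!}=o(n^{-2}).$$
Lemma 5.1 applies, with $\log(1/\varepsilon)\sim(1+2\eta)\log\log n$. □

**PROOF OF THE LOWER BOUND IN THEOREM 4.2(ii).** Let $\varepsilon:=(\log n\,\log\log n)^{-1/2}$ and
$$s:=1-\frac{\log(C/c_0)}{\log(1/\varepsilon)},\qquad s_-:=s-\frac{\log(\Theta/c_0)}{\log(1/\varepsilon)}.$$
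On the line, let $\pi_-:=\Gamma_{s,\varepsilon}*\Gamma_{s_-}[0,\varepsilon]$. Let $\pi_+$ be the convolution of $\pi_-$ with $N(0,\varepsilon^2)$ conditioned on $[-1/4,1/4]$. The density of $\pi_+$ is at most an absolute constant times $\varepsilon^{s-1}=C/c_0$.

Let $P_\pm$ be the product of $\pi_\pm$ with the Cantor measure of dimension $D-1$ in $\mathbb R^{m-1}$, taken to be the point mass at $0$ if $D=1$. For a suitable $c_0=c_0(m,D)$, the density bound gives $P_+\in\mathscr P$ with dimension $D$. The nesting rule and the computation in Lemma 5.1 give $P_-\in\mathscr P$ with dimension $D-1+s_-$.

Let $e_1$ be the first coordinate vector. The laws
$$P_+*N(0,M_0I)\qquad\text{and}\qquad P_-*N(0,M_0I+\varepsilon^2e_1e_1^T)$$
are at total variation distance at most $2\exp\{-1/(32\varepsilon^2)\}=o(1/n)$, and both covariances are admissible for large $n$. Therefore
$$R_n^*(\mathscr P)\ge(1-o(1))\frac{1-s_-}{2}=(1-o(1))\frac{\log(\Theta C/c_0^2)}{\log\log n}.\qquad\square$$
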